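# Random pools maximise information among regular locally tree-like designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ individuals has an independent state drawn from a fixed distribution on a finite set. Every individual joins $\Delta$ tests and every test pools $K$ individuals, with $\Delta,K$ fixed. Outcomes are produced by a fixed finite channel that is symmetric in the members of a pool. We prove that on *every* locally tree-like design, random or not, the conditional entropy per individual is asymptotically at least the Bethe entropy of every density evolution fixed point. The uniformly random design attains the largest of these values. Hence no locally tree-like design with these degrees has larger mutual information, to first order in $n$. The result needs no convexity or uniqueness assumption, and it covers noisy group testing at constant prevalence with any sensitivity and specificity. A group testing example shows that tree-likeness cannot be dropped. *MSc: 05C80, 60K35, 62B10, 94A17.*

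## 1. Introduction

### 1.1. Background and motivation

Anyone planning a pooled test has to decide who goes into which pool, and the standard answer is to decide at random. For noisy group testing at polynomially small prevalence, Coja-Oghlan, Hahn-Klimroth, Hintze, Kaaser, Krieg, Rolvien and Scheftelowitsch [9] prove a lower bound for exact recovery on the random constant column design. They then match it in polynomial time on a spatially coupled design. They leave open whether another design could do better.

Behind this lies a question that makes sense for any pooled measurement. *Is global structure in a design only an aid to computation, or can it also make the tests more informative?*

We study this question at constant prevalence and bounded degrees. Here the information in a random design is predicted by a variational problem over Belief Propagation (BP) fixed points. The interpolation method used to justify such predictions relies on each new test choosing its members at random, so it says nothing about a given graph. We show that the predicted value nevertheless bounds every design with few short cycles.

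Fix a finite set $\Omega$ of *spins*, a distribution $p>0$ on $\Omega$, and integers $\Delta,K\ge2$. Put $\alpha=\Delta/K$. Fix a channel $W(\cdot\mid\sigma_1,\dots,\sigma_K)$ with finitely many outputs that is invariant under permutations of its arguments. Zero transition probabilities are allowed.

A *design* is a bipartite multigraph with $n$ individuals of degree at most $\Delta$ and tests of degree $K$. The spins $\sigma_x$ are independent with law $p$. Given the spins, each test $a$ independently displays $Y_a\sim W(\cdot\mid\sigma_{\partial a})$.

Let $\mathbb T$ be the infinite tree whose individuals have degree $\Delta$ and whose tests have degree $K$. A sequence of designs $G_n$ is *locally tree-like* if, for every $r$, all but $o(n)$ individuals have the same radius-$r$ neighbourhood as an individual of $\mathbb T$. Any biregular sequence of growing girth qualifies. So do, with high probability, biregular spatially coupled ensembles with a fixed number of compartments. No expansion is required.

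### 1.2. The bound for all locally tree-like designs

Let $\mathcal P$ be the set of probability measures with mean $p$ on the simplex of distributions on $\Omega$. For $\pi\in\mathcal P$, a *$\pi$-observation* of a spin $\sigma$ is a random distribution $\mu$ with conditional law $(\mu(\sigma)/p(\sigma))\,\pi(d\mu)$. The posterior of $\sigma$ given $\mu$ is then $\mu$ itself. Conversely, the posterior given any data is a $\pi$-observation, where $\pi$ is its law.

Write $\pi\otimes\rho$ for the law of the posterior given conditionally independent $\pi$- and $\rho$-observations. Let $h(\pi)=\int H(\mu)\,\pi(d\mu)$, where $H$ is entropy in nats.

Take one test with outcome $Y$, and independent $\pi$-observations $\mu_1,\dots,\mu_K$ of its members. Let $R(\pi)$ be the law of the posterior of $\sigma_1$ given $Y,\mu_2,\dots,\mu_K$, and let
$$g(\pi)=H(\sigma_1,\dots,\sigma_K\mid Y,\mu_1,\dots,\mu_K).$$
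The *density evolution map* and the *Bethe entropy* are
$$T(\pi)=R(\pi)^{\otimes(\Delta-1)},\qquad S(\pi)=\alpha g(\pi)+h\big(R(\pi)^{\otimes\Delta}\big)-\Delta\,h\big(\pi\otimes R(\pi)\big).\tag{1.1}$$
The fixed points of $T$ form a non-empty compact set (see Section 1.7). Let
$$S^*=\max\{S(\pi):T(\pi)=\pi\}.$$

**Theorem 1.1.** *For all $p,\Delta,K,W$ as above and every locally tree-like sequence of designs $G_n$,*
$$\liminf_{n\to\infty}\frac1nH_{G_n}(\sigma\mid Y)\ge S^*.$$

The maximiser need not be the least or the greatest fixed point. The theorem requires no knowledge of the number of fixed points or of the phase transitions between them.

### 1.3. Optimality of the random design

Give each individual $\Delta$ sockets, list all sockets in uniformly random order, and cut the list into $\lfloor\alpha n\rfloor$ tests of size $K$. Call the result $\mathbf G_n$.

**Theorem 1.2.** *For all $p,\Delta,K,W$ as above, $\frac1nH(\sigma\mid Y,\mathbf G_n)\to S^*$.*

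**Corollary 1.3.** *Let $G_n$ be locally tree-like.*

1. *We have $I_{G_n}(\sigma;Y)\le I(\sigma;Y\mid\mathbf G_n)+o(n)$.*
2. *If some decoder on $G_n$ misclassifies an expected fraction $\beta+o(1)$ of the individuals, then $H(\beta,1-\beta)+\beta\ln(|\Omega|-1)\ge S^*$.*
3. *If some decoder on $G_n$ makes $o(n)$ errors in expectation, then so does the Bayes decoder on $\mathbf G_n$, once a suitable number $o(n)$ of randomly chosen spins is revealed.*

These results concern bounded degrees and mutual information. They do not address exact recovery in the regime of [9]. Nor do they assert that $\mathbf G_n$ minimises the error rate when that rate is positive.

### 1.4. Examples

In noisy group testing $\Omega=\{0,1\}$, and $p(1)$ is the prevalence. A test is positive with probability $p_{11}$ if it contains an infected individual and with probability $p_{01}$ otherwise. The theorems apply to all values of these parameters. They also apply to dilution noise, threshold tests, quantitative tests, histogram queries and noisy or noiseless parity checks.

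Short cycles can help, even in group testing.

**Proposition 1.4.** *Let $\Delta=K=2$ and $0<p(1)\le1/10$. There are $0<p_{01}<p_{11}<1$ for which a disjoint union of cycles with three individuals and three tests each has mutual information larger by $\Omega(n)$ than that of every locally tree-like sequence.*

### 1.5. Related work

At polynomially small prevalence, optimality over all designs was proved for noiseless tests in [8]. For noisy tests the question is raised in [7, 9].

On random factor graphs, Bethe formulas for the mutual information were proved in [10, 11] under symmetry assumptions and a convexity condition called POS. These proofs use interpolation, which goes back to [15, 16] and, for codes, [24]. Without convexity, Dominguez and Mourrat [12] represent the limit for the two-community block model, assuming it exists, as the value at some fixed point.

Bounds for general locally tree-like graphs were known in special cases. For linear systems, the rank is at most the matching number, which is a local quantity [6, 22]. The area theorem [23] gives bounds by integrating along an extremal BP fixed point. Outside the Bayesian setting, Ruozzi [27] proved a Bethe lower bound for log-supermodular models. We know of no earlier bound that covers arbitrary fixed points and general channels on non-random graphs.

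Our proof borrows several ideas:

- The use of the degradation order together with a potential follows work on spatially coupled codes [20, 21].
- Proposition 2.2 is a form of endogeny [2].
- Our sampler is stochastic localisation [13, 14], which Nam, Sly and Zhang [26] used to realise Ising measures on trees as factors of i.i.d. variables.
- The entropy accounting resembles bits-back coding [19].

The upper bound in Theorem 1.2 uses established methods, namely the Aizenman–Sims–Starr scheme [1], pinning [11, 25] and concentration of the empirical law of the marginals (cf. [3]). Our main contribution is Theorem 1.1.

### 1.6. Organisation

Section 2 reduces the theorems to five propositions. Section 3 constructs stable fixed points and their messages. Section 4 analyses the sampler, and Section 5 carries out the entropy accounting. Section 6 treats the random design. The appendix proves Proposition 1.4.

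### 1.7. Preliminaries

The set $\mathcal P$ is convex and weakly compact. The maps $\otimes,R,h,g,S$ are continuous, jointly with $W$. Indeed, the expectation of a continuous function $f$ of a Bayes update is an integral of terms $zf(\cdot/z)$, where $z$ is the normalising constant. Such terms are continuous also at $z=0$.

Write $\pi\preceq\pi'$ if a $\pi$-observation can be generated from a $\pi'$-observation. Equivalently, $\int f\,d\pi\le\int f\,d\pi'$ for all continuous convex $f$ [5]. This order is preserved by mixtures, weak limits, $\otimes$ and $R$, and monotone sequences converge. The least element is $\delta_p$. The greatest, denoted $\mathbf 1$, reveals the spin. In particular $T^r(\delta_p)$ converges to a fixed point.

If $U,U'$ are conditionally independent given $\sigma$, then
$$I(\sigma;U\mid U')\le I(\sigma;U).\tag{1.2}$$
Put $[\pi,\rho]=h(\pi\otimes\rho)$ and extend this bilinearly. Applying (1.2) conditionally on the two coarser observations gives
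$$[\pi'-\pi,\rho'-\rho]\ge0\qquad\text{whenever }\pi\preceq\pi',\ \rho\preceq\rho'.\tag{1.3}$$

We identify $\Omega$ with the standard basis of $\mathbb R^\Omega$. For individuals $u,v$ of $\mathbb T$, let $d(u,v)$ be the number of tests between them. The *cavity tree* of $x\to a$ is the component of $x$ in $\mathbb T-a$, rooted at $x$.

## 2. Overview

We replace the tests, a small fraction at a time, by separate observations of their members. At the end the graph has disappeared, and the entropy is easy to bound.

If the new observations were made on the true spins, we could not bound their entropy from below, because the design might make them predictable in a non-local way. We therefore *forge* them from BP messages and fresh randomness. The forged data need not agree globally with any spin configuration. They only need the correct local law. Computing the entropy of the whole trajectory forwards and backwards then gives the theorem.

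### 2.1. Stable fixed points

Until the proof of Theorem 1.1 in Section 2.4, and throughout Sections 3–5, assume that $W>0$. Let $W_\theta$ be the channel under which a test is *open* with probability $\theta$ and displays the spins of its members. Otherwise it is *live* and displays an outcome of $W$. The corresponding maps are
$$R_\theta=(1-\theta)R+\theta\mathbf 1,\qquad g_\theta=(1-\theta)g,$$
and $T_\theta,S_\theta$ are defined from these by (1.1).

We need a measure of correlation along a path. Consider a finite tree with non-negative weights on the spins of each individual. Live tests carry the weight $W(Y_a\mid\cdot)$. Every other test carries a weight that factorises over its members. The normalised product of the weights is a law on spins.

Put $\tau(u,u)=1$, and put $\tau(u,v)=0$ if some test between $u$ and $v$ is not live. Otherwise $(\sigma_u,\sigma_v)$ has law proportional to $f(\sigma_u)Q(\sigma_u,\sigma_v)f'(\sigma_v)$. Here the positive matrix $Q$ collects the weights at the interior nodes of the path and in the branches leaving those nodes. Set
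$$\tau(u,v)=\tanh(\kappa/4),\qquad \kappa=\max_{s,s',t,t'}\ln\frac{Q(s,t)Q(s',t')}{Q(s,t')Q(s',t)}.$$
This is Birkhoff's contraction coefficient, which is submultiplicative under matrix products and unchanged by positive diagonal scalings [4]. It does not depend on $f,f'$. It has the following properties, with constants depending only on $W$ unless stated otherwise.

**T1.** If $x$ lies between $u$ and $v$, then $\tau(u,v)\le\tau(u,x)\tau(x,v)$. Moreover $\tau(u,v)\le\tau_0^{d(u,v)}$ for some $0<\tau_0<1$.

**T2.** Changing $f'$ changes the law of $\sigma_u$ by at most $C\tau(u,v)$. In particular $\|\mathrm{Cov}(\sigma_u,\sigma_v)\|\le C\tau(u,v)$.

**T3.** If the entries of $f$, and those of $f'$, are within a fixed factor of each other, then $I(\sigma_u;\sigma_v)\ge c\tau(u,v)^2$. Here $c$ also depends on that factor.

Weights with zero entries are covered in T1 by continuity. Property T2 holds because the ratios of the entries of $Qf'$ change by a factor at most $e^\kappa$, and $\kappa$ is bounded. In T3 the joint law has entries bounded away from zero. So $\kappa$ is at most a constant times its distance from the product of its marginals, and Pinsker's inequality applies.

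Let $\pi$ be a fixed point of $T_\theta$. On a cavity tree with root $o$, truncated at depth at least $r$, take the posterior given the $W_\theta$-outcomes and independent $\pi$-observations of the leaves. Let
$$\chi_r=\mathbb E\sum_{u:\,d(o,u)=r}\tau(o,u)^2.$$
This does not depend on the truncation depth. Call $\pi$ *stable* if the following hold.

**S1.** $\chi_r\to0$ as $r\to\infty$.

**S2.** For all small $\delta>0$, the map $T_{\theta+(1-\theta)\delta}$ has a fixed point $\pi^\delta\succeq\pi$ with $h(\pi)-h(\pi^\delta)=O(\delta)$.

**Proposition 2.1.** *For every fixed point $\pi_0$ of $T$ and every $\varepsilon>0$ there are $\theta\in(0,1)$ and a stable fixed point $\pi$ of $T_\theta$ with $S_\theta(\pi)\ge S(\pi_0)-\varepsilon$.*

Fix such $\theta,\pi$ and let $\rho=R_\theta(\pi)$. From now on constants may depend on the model and on $\theta,\pi$.

### 2.2. Cutting the tests

Let $J$ be large and $\delta=1/J$. On $\mathbb T$ draw spins and $W_\theta$-outcomes $Y_a^\theta$. For each edge $(a,x)$ draw an independent $\rho$-observation $X_{a,x}$ of $\sigma_x$. Give each test an independent uniform label $\ell_a\in\{1,\dots,J\}$. We call this the *true process*.

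At stage $j\in\{0,\dots,J\}$, the tests with $\ell_a\le j$ are *cut*. A cut test displays $(X_{a,x})_{x\in\partial a}$ instead of $Y^\theta_a$ and is not live. Let $O_j$ consist of all labels and everything displayed at stage $j$. A cut test supplies a $\rho$-observation, just as an uncut one does. Hence $\pi$ is a fixed point at every stage.

**Proposition 2.2.** *There are messages $M^j=(M^j_{x\to a})$, equivariant under the automorphisms of $\mathbb T$, such that the following hold with $Z_j=(O_j,M^j)$.*

**M1.** *$M^j_{x\to a}$ is a function of the spins and of $O_j$ in the cavity tree of $x\to a$. It is a $\pi$-observation of $\sigma_x$.*

**M2.** *The messages satisfy the BP equations. Given $Z_j$, the spins in any ball have the posterior law computed from the observations in the ball, with the entering messages as priors at its leaves.*

**M3.** *For all $i,j$, almost surely $M^j$ is a function of $(O_j,M^i)$. Moreover $M^J$ is a function of $O_J$.*

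### 2.3. Forging spins

Fix $1\le j\le J$. Call the tests with label $j$ *active*, and let $A_j$ be the set of their members. Put $\xi_x=\mathbb 1\{x\in A_j\}\sigma_x$. With independent standard Brownian motions $B_x$ in $\mathbb R^\Omega$, define
$$y_x(t)=t\xi_x+B_x(t),\qquad m_x(t)=\mathbb E\big[\xi_x\mid Z_{j-1},y[0,t]\big],\qquad w_x(t)=y_x(t)-\int_0^tm_x(s)\,ds.$$
By Lévy's characterisation, the innovations $w_x$ are independent standard Brownian motions, independent of $Z_{j-1}$. The next proposition says that they determine the active spins.

**Proposition 2.3.** *For every $\varepsilon>0$ there is $t_*$ such that, for all large $J$ and all $j$, the following hold.*

1. *For every $t$, $m(t)$ is a function of $(Z_{j-1},w[0,t])$. Moreover $\xi$ is a function of $(Z_{j-1},w)$.*
2. *$\frac12\int_0^{t_*}\mathbb E|\xi_x-m_x(t)|^2dt\ge\delta\,(\alpha g_\theta(\pi)-\varepsilon)$.*

### 2.4. The entropy inequality

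Functions of independent variables on $\mathbb T$ can be approximated by local rules, and local rules can be run on $G_n$. This leads to the following bound.

**Proposition 2.4.** *If $\pi$ is a stable fixed point of $T_\theta$ and $G_n$ is locally tree-like, then $\liminf\frac1nH_{G_n}(\sigma\mid Y^\theta)\ge S_\theta(\pi)$.*

*Proof of Theorem 1.1.* The outcomes $Y$ can be generated from $Y^\theta$. So for $W>0$ the theorem follows from Propositions 2.1 and 2.4.

For general $W$, let $\pi_0$ be a maximiser. Obtain $Y'$ by replacing each outcome with a uniform one with probability $\varepsilon$. The resulting channel $W'$ is positive, and its density evolution map satisfies $T'(\pi_0)\preceq\pi_0$. By Lemma 3.1 below, $T'$ has a fixed point with Bethe entropy at least $S'(\pi_0)$, and $S'(\pi_0)\to S^*$ as $\varepsilon\to0$. Finally,
$$H(\sigma\mid Y)\ge H(\sigma\mid Y')-\sum_aH(Y_a\mid Y_a'),$$
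and the summands tend to zero uniformly as $\varepsilon\to0$. ∎

### 2.5. The random design

**Proposition 2.5.** *For every $W$ as in Section 1.1, $\limsup\frac1nH(\sigma\mid Y,\mathbf G_n)\le S^*$.*

*Proof of Theorem 1.2.* The expected number of cycles of any fixed length in $\mathbf G_n$ is bounded. Hence there are events of probability $1-o(1)$ from which every choice of designs forms a locally tree-like sequence. Theorem 1.1 gives the lower bound, and Proposition 2.5 gives the upper bound. ∎

*Proof of Corollary 1.3.* Part 1 is immediate, and part 2 is Fano's inequality. In part 3 we get $S^*\le0$, so $H(\sigma\mid Y,\mathbf G_n)=o(n)$. Reveal the spins in random order. The successive conditional entropies are non-increasing and sum to $o(n)$. They are therefore $o(1)$ after $o(n)$ steps, and so is the Bayes error of a random remaining spin. ∎

## 3. Stable fixed points and their messages

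### 3.1. Proof of Proposition 2.1

**Lemma 3.1.** *Let $\theta\in[0,1)$. If $T_\theta(\pi)$ and $\pi$ are comparable, then $T_\theta^r(\pi)$ converges monotonically to a fixed point $\pi_\infty$ with $S_\theta(\pi_\infty)\ge S_\theta(\pi)$.*

*Proof.* We drop the index $\theta$. Convergence follows from monotonicity and continuity. Let $\pi'=T(\pi)$, $\rho=R(\pi)$ and $\rho'=R(\pi')$. It suffices to show that $S(\pi')\ge S(\pi)$.

By the chain rule, the entropy defining $g$ equals $H(\sigma_1\mid Y,\mu_1,\dots,\mu_K)$ plus a term that does not involve $\mu_1$. So, with $\pi_s=(1-s)\pi+s\pi'$, multilinearity and (1.3) give
$$g(\pi')-g(\pi)=K\int_0^1[\pi'-\pi,R(\pi_s)]\,ds\ge K[\pi'-\pi,\rho].$$
In the same way, $h(\rho'^{\otimes\Delta})-h(\rho^{\otimes\Delta})\ge\Delta[\pi',\rho'-\rho]$. Therefore
$$S(\pi')-S(\pi)\ge\Delta\big([\pi'-\pi,\rho]+[\pi',\rho'-\rho]-[\pi',\rho']+[\pi,\rho]\big)=0.\qquad∎$$

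Since $T_\theta(\pi_0)\succeq\pi_0$, the limit $\pi_\theta=\lim_rT_\theta^r(\pi_0)$ exists. It increases with $\theta$. By the lemma $S_\theta(\pi_\theta)\ge S_\theta(\pi_0)$, which tends to $S(\pi_0)$ as $\theta\to0$. Choose a small $\theta>0$ at which the monotone function $\theta\mapsto h(\pi_\theta)$ is differentiable, and let $\pi=\pi_\theta$. Then S2 holds with $\pi^\delta=\pi_{\theta'}$, where $\theta'=\theta+(1-\theta)\delta$.

To prove S1, note that $T_{\theta'}^r(\pi)\preceq\pi^\delta$. Hence
$$h(\pi)-h\big(T^r_{\theta'}(\pi)\big)\le C\delta,$$
with $C$ independent of $r$. Let $\mathcal D$ be the outcomes and leaf observations on the cavity tree of depth $r$. The left side is the information gained about $\sigma_o$, given $\mathcal D$, when each test is additionally opened with probability $\delta$. Dividing by $\delta$ and letting $\delta\to0$ gives $\sum_aI(\sigma_o;\sigma_{\partial a}\mid\mathcal D)\le C$. Thus
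$$\sum_{u\ne o}I(\sigma_o;\sigma_u\mid\mathcal D)\le KC.$$

Let $u$ have depth less than $r$. With probability at least $(1-\theta)^{2\Delta}$, independently of $\tau(o,u)$, all tests at $o$ and $u$ that are off the path between them are live. On this event T3 applies. So $I(\sigma_o;\sigma_u\mid\mathcal D)\ge c\,\mathbb E\tau(o,u)^2$, and $\sum_r\chi_r<\infty$. ∎

### 3.2. Proof of Proposition 2.2

Fix a stage $j$ and a cavity tree with root $x$. Let $\mathrm{BP}^r(O_j;\mu)$ be the posterior of $\sigma_x$ computed to depth $r$ with leaf observations $\mu=(\mu_u)$. Call $\mu$ *admissible* if, given the spins and $O_j$ to depth $r$, its entries are independent $\pi$-observations of the leaves. For admissible $\mu$, the result is a $\pi$-observation of $\sigma_x$.

The messages entering an uncut path have the same law at every stage. So the analogue of $\chi_r$ at stage $j$ is $(1-j\delta)^r\chi_r\le\chi_r$. Let $\Phi_r$ be the conditional mean of $\mathrm{BP}^r(O_j;\mu)$ given the spins and $O_j$ to depth $r$. It is the same for all admissible $\mu$. By T2 and the Efron–Stein inequality,
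$$\mathbb E\big|\mathrm{BP}^r(O_j;\mu)-\Phi_r\big|^2\le C\chi_r.\tag{3.1}$$

For $r'>r$, a computation to depth $r'$ with admissible leaves is also a computation to depth $r$ with admissible leaves. Thus (3.1) and S1 show that $\Phi_r$ is Cauchy in $L^2$. Define $M^j_{x\to a}$ as its limit. Equivariance and M1 follow.

The BP equations pass to the limit, because live tests have positive weights and the messages of other tests do not depend on their inputs. Consider the observations in a ball together with the messages entering it. By M1 these messages are independent $\pi$-observations of the leaves, so the posterior given these data is the one described in M2. By the BP equations, the data increase with the radius, they generate $Z_j$, and the posterior on a fixed smaller ball does not change. This proves M2.

Finally, by M1 the messages $M^i$ at depth $r$ are admissible for stage $j$. Hence $M^j=\lim_r\mathrm{BP}^r(O_j;M^i)$ in $L^2$, by (3.1). At stage $J$ all tests are cut and the leaves play no role. This proves M3. ∎

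We also record that the active tests have little effect on a typical message.

**Lemma 3.2.** *On a cavity tree of any finite depth, take the observations $O_{j-1}$ and the leaf messages $M^{j-1}$. Reveal in addition the spins in all its active tests. The law of the root posterior then lies between $\pi$ and $\pi^\delta$. Consequently, if $\widetilde M$ is the root posterior given any noisy version of these additional spins, then $\mathbb E\|\widetilde M-M^{j-1}\|_1^2=O(\delta)$, uniformly in the depth and in $j$.*

*Proof.* Suppose the messages entering a test have law $\pi'\preceq\pi^\delta$. The outgoing message has law
$$(j-1)\delta\,\rho+\delta\,\mathbf 1+(1-j\delta)R_\theta(\pi')\ \preceq\ \delta\,\mathbf 1+(1-\delta)R_\theta(\pi^\delta)=R_{\theta+(1-\theta)\delta}(\pi^\delta).$$
The upper bound follows by induction, and the lower bound holds because information was added. The last claim follows from Pinsker's inequality and $\mathbb E D_{\rm KL}(\widetilde M\|M^{j-1})\le h(\pi)-h(\pi^\delta)$. ∎

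## 4. Analysis of the sampler

Fix $j$ and write $Z=Z_{j-1}$. Root $\mathbb T$ at an individual $o$ and put $|u|=d(o,u)$. Write $u\ge x$ if $u=x$ or $u$ is a descendant of $x$. Let $D$ be the set of individuals with $|u|\le N$.

Given $Z$ and $y_D[0,t]$, the law of the spins is the one in M2 tilted by $\exp\sum_{u\in D}\langle y_u(t),\xi_u\rangle$. In this section $\tau$ refers to this tilted law. Let $\mathsf C(t)$ be the covariance matrix of $\xi_D$ under it. All bounds below are uniform in $N$, $t$ and $j$, once $J$ is large.

### 4.1. Correlations

For $\gamma>0$ define
$$V_x=\sum_{u\ge x}e^{3\gamma d(x,u)}\tau(x,u)^2.$$

**Lemma 4.1.** *There are $\gamma,c,C>0$ such that $\mathbb Ee^{cV_x}\le C$ for all $x$.*

*Proof.* Let $p_*=\min_sp(s)$. By S1 choose $r_0\ge1$ with $\chi_{r_0}\le p_*/16$. Then choose $\gamma$ with $e^{3\gamma r_0}\le\min\{2,\tau_0^{-2}\}$. Fix $x\ne o$, let $v$ range over the $k$ descendants of $x$ at distance $r_0$, and put
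$$b_v=e^{3\gamma r_0}\tau(x,v)^2\le1.$$

With probability $1-O(\delta)$, no test in the first $r_0$ layers below $x$ is active. On this event the tilt affects $\tau(x,v)$ only through boundedly many messages entering live tests. By Lemma 3.2 these change by $O(\sqrt\delta)$ in expectation. Since $W>0$, the coefficient $\tau(x,v)$ is a Lipschitz function of them. Hence, for large $J$,
$$\sum_v\mathbb Eb_v\le2\chi_{r_0}+O(\sqrt\delta)\le p_*/4.\tag{4.1}$$

Let $V_x^{(i)}$ be the part of $V_x$ with $d(x,u)<ir_0$. By T1,
$$V_x^{(i+1)}\le C_0+\sum_vb_vV_v^{(i)}.$$
The variable $V_v^{(i)}$ depends only on $\sigma_v$ and on the independent variables strictly below $v$. So these variables are independent for different $v$. Also, $b_v$ does not involve the weights at or below $v$. Thus $b_v$ and $V_v^{(i)}$ are conditionally independent given $\sigma_v$.

Let $\varphi=2^{-k-2}$, and suppose that $\mathbb Ee^{cV_v^{(i)}}\le1+\varphi$ for all individuals $v\ne o$. This holds for $i=0$. By convexity, $e^{cb_vV}\le1+b_v(e^{cV}-1)$. Expand the product over $v$. By (4.1), the linear terms have total mean at most $p_*^{-1}\varphi\sum_v\mathbb Eb_v\le\varphi/4$. In the higher terms use $b_v\le1$ and independence, which gives at most $2^k\varphi^2=\varphi/4$. Therefore
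$$\mathbb Ee^{cV_x^{(i+1)}}\le e^{cC_0}(1+\varphi/2)\le1+\varphi$$
for small $c$. Induction and monotone convergence prove the claim for $x\ne o$. Finally $V_o\le1+\sum_{|v|=1}V_v$, and the summands are independent. ∎

**Lemma 4.2.** *There are $L,c,C>0$ and random variables $\zeta_t\ge0$ with $\mathbb Ee^{c\zeta_t}\le C$ such that, for all $f:D\to[0,\infty)$,*
$$\sum_{u,v\in D}e^{\gamma d(u,v)}\|\mathsf C_{uv}(t)\|f_uf_v\le\sum_{u\in D}(L|u|+\zeta_t)f_u^2.$$

*Proof.* As in Haagerup's inequality [18], split the path from $u$ to $v$ at its node closest to $o$. This node is either an individual $x$, or a test with two children $x,x'$ on the path. Put $P_x=\sum_{u\ge x}e^{\gamma d(x,u)}\tau(x,u)f_u$. By T1, T2 and $2P_xP_{x'}\le P_x^2+P_{x'}^2$, the left side is at most $C\sum_xP_x^2$.

Cauchy–Schwarz gives $P_x^2\le V_x\sum_{u\ge x}e^{-\gamma d(x,u)}f_u^2$. Each $u$ has at most one ancestor at each distance, so
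$$\sum_xP_x^2\le C\sum_uf_u^2\max_{|x|\le|u|}V_x.$$
With $c$ from Lemma 4.1, let $L'=c^{-1}\ln(2\Delta K)$ and $\zeta'=\sup_x(V_x-L'|x|)$. There are at most $(\Delta K)^l$ individuals at depth $l$. Hence $\mathbb Ee^{c\zeta'}\le C\sum_l2^{-l}$. Rescaling $L'$ and $\zeta'$ completes the proof. ∎

For $s\le t$, let $U(t,s)$ solve $\partial_tU(t,s)=\mathsf C(t)U(t,s)$ with $U(s,s)=\mathrm{Id}$.

**Lemma 4.3.** *There are $\eta,C>0$ such that $\mathbb E\sum_{u\in D}e^{\gamma|u|}\|U_{ou}(t,s)\|^2\le C$ whenever $0\le t-s\le\eta$.*

*Proof.* For a unit vector $e$ supported at $o$, put $z(q)=U(t,t-q)^{\top}e$. Then $z'(q)=\mathsf C(t-q)z(q)$. Take $\eta\le\gamma/(2L)$ and set $f_u(q)=e^{(\gamma-Lq)|u|}|z_u(q)|$. By Lemma 4.2,
$$\frac d{dq}\sum_uf_u^2\le-2L\sum_u|u|f_u^2+2\sum_{u,v}e^{\gamma d(u,v)}\|\mathsf C_{uv}\|f_uf_v\le2\zeta_{t-q}\sum_uf_u^2.$$
Thus $\sum_ue^{\gamma|u|}|z_u(t-s)|^2\le\exp(2\int_s^t\zeta_q\,dq)$. By Jensen's inequality, the mean of the right side is bounded if $2\eta\le c$. ∎

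### 4.2. Proof of Proposition 2.3, part 1

We show that $y[0,t]$ is a function of $(Z,w[0,t])$. This suffices, because $\xi_x=\lim_{t\to\infty}y_x(t)/t$. Assume the claim at time $s$, and let $s<t\le s+\eta$. Since $o$ is arbitrary, it is enough to treat $\Xi=f(y_o(t))$ for smooth bounded Lipschitz $f$.

Put $m^N_u(q)=\mathbb E[\xi_u\mid Z,y_D[0,q]]$ and $w_u^N(q)=y_u(q)-\int_0^qm_u^N$. The increments of $w^N_D$ after time $s$ form a standard Brownian motion independent of $(Z,y_D(s))$. By martingale convergence, for each fixed $u$,
$$\mathbb E\int_s^t|m_u^N(q)-m_u(q)|^2dq\to0\qquad(N\to\infty).\tag{4.2}$$

For fixed $Z$, the vector $m_D^N(q)$ is a smooth Lipschitz function of $y_D(q)$ with Jacobian $\mathsf C(q)$. So $y_D$ solves an integral equation driven by $w_D^N$, and this equation has a unique solution for every continuous driving path. Thus $\Xi$ is a bounded functional of $Z$, $y_D(s)$ and the increments of $w_D^N$ on $[s,t]$. Its derivative with respect to $dw_u^N(q)$ has norm at most $C\|U_{ou}(t,q)\|$.

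Fix $r$ and $\lambda>0$. Average this functional over the increments with $|u|>r$. Apply the Ornstein–Uhlenbeck semigroup for time $\lambda$ to the increments with $|u|\le r$. Call the result $\phi_N(w^N)$, suppressing $Z$ and $y_D(s)$.

Consider a Hermite component of degree $i$ in the inner increments and degree $l$ in the outer ones. It is multiplied by $e^{-\lambda i}\mathbb 1\{l=0\}$, and the squared distance of this factor from $1$ is at most $l+\lambda i$. Summing over components gives the Poincaré inequality
$$\mathbb E|\Xi-\phi_N(w^N)|^2\le C\int_s^t\mathbb E\Big[\sum_{|u|>r}\|U_{ou}(t,q)\|^2+\lambda\sum_{|u|\le r}\|U_{ou}(t,q)\|^2\Big]dq.$$
By Lemma 4.3, the right side is at most $C(e^{-\gamma r}+\lambda)$, uniformly in $N$.

Shifting Wiener measure by a path of Cameron–Martin norm $a$ moves it by at most $a$ in total variation. So $\phi_N$ is Lipschitz along Cameron–Martin shifts, with a constant depending only on $\lambda$ and $f$. By (4.2), the difference between $w^N$ and $w$ on the inner coordinates is such a shift, and its norm tends to zero in $L^2$. Hence $\phi_N(w^N)-\phi_N(w)\to0$ in $L^2$.

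By the induction hypothesis, $\phi_N(w)$ is a function of $(Z,w[0,t])$. Letting $N\to\infty$, and then $r\to\infty$ and $\lambda\to0$, shows that the same holds for $\Xi$. ∎

### 4.3. Proof of Proposition 2.3, part 2

Condition on a test $a$ being active. The vector $m_{\partial a}(t)$ is the $L^2$ limit of the posterior means given the observations and entering messages of a large ball, together with $y[0,t]$ at its interior individuals. Revealing the spins of all other active tests in the ball can only lower the error.

The relevant data are then $Y^\theta_a$, $y_{\partial a}[0,t]$ and $K$ independent messages $\widetilde M$. By Lemma 3.2 their law lies between $\pi$ and $\pi^\delta$. By the I-MMSE identity [17], mutual information in this Gaussian channel is half the integrated mean square error. Therefore
$$\frac12\int_0^{t_*}\sum_{x\in\partial a}\mathbb E\big[|\sigma_x-m_x(t)|^2\mid\ell_a=j\big]dt\ \ge\ g_\theta(\pi^\delta)-H\big(\sigma_{\partial a}\mid y_{\partial a}(t_*),\ell_a=j\big).$$
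The last term tends to zero as $t_*\to\infty$. By (1.2) and S2,
$$g_\theta(\pi)-g_\theta(\pi^\delta)\le K\big(h(\pi)-h(\pi^\delta)\big)=O(\delta).$$

An individual lies in $\Delta$ tests, each active with probability $\delta$. It lies in two active tests with probability $O(\delta^2)$. By symmetry among the members of a test, the quantity in part 2 is at least $\alpha\delta$ times the left side above, minus $O(t_*\delta^2)$. Choose $t_*$ large and then $\delta$ small. ∎

## 5. Proof of Proposition 2.4

Fix $\varepsilon>0$, and take $t_*$ and $J$ from Proposition 2.3. In this section $Y$ stands for $Y^\theta$.

### 5.1. The forged process on the tree

On $\mathbb T$ draw spins, outcomes and labels as before. These determine $Z_0$. Add independent Brownian motions $w^j_x$ for $1\le j\le J$, and an independent uniform seed on each edge. Let $\mathcal F_j$ be generated by the spins, the outcomes, the labels, $w^1,\dots,w^j$ and the seeds of the tests with label at most $j$.

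Given $Z_{j-1}$, perform three steps.

1. Apply the functions from Proposition 2.3 to $(Z_{j-1},w^j)$. This gives forged spins $\xi^j$ on $A_j$ and a process $m^j$.
2. For each test $a$ with label $j$ and each $x\in\partial a$, use the seed to generate a $\rho$-observation $X_{a,x}$ of $\xi^j_x$. This defines $O_j$.
3. Compute $M^j$ from $(O_j,M^{j-1})$ by M3.

By induction, $(Z_{j-1},w^j,m^j,\xi^j,Z_j)$ has the same law as in the true process, for each $j$ separately. In particular, M3 also holds backwards for consecutive stages. Starting from stage $J$, we find that
$$Z_j\text{ is a function of }(O_j,\dots,O_J).\tag{5.1}$$

Let $e_Y=H(Y_a\mid\sigma_{\partial a})$ in the true process. If $\ell_a=j$, then $a$ is cut at stage $j$. By M2, the pair $(\xi^j_{\partial a},Y_a)$ then has entropy $Kh(\pi\otimes\rho)+e_Y$ given $Z_j$. By (5.1) and martingale convergence there is $r_1$ such that, for all $j$,
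$$H\big(\xi^j_{\partial a},Y_a\,\big|\,O_j,\dots,O_J\text{ within distance }r_1\text{ of }a;\ \ell_a=j\big)\le Kh(\pi\otimes\rho)+e_Y+\varepsilon.\tag{5.2}$$

### 5.2. Transfer to the design

For $x\in A_j$, let $\hat\xi^j_x$ be the most likely value of $\xi^j_x$ given the part of $(\mathcal F_{j-1},w^j)$ within distance $r$ of $x$. Break ties by a fixed order on $\Omega$.

Let $\hat m^j_x(t)$ be constant on time intervals of length $1/r$. At the left endpoint $t$ of each interval, let it be the conditional mean of $m_x^j(t)$ given the corresponding part of $(\mathcal F_{j-1},w^j[0,t])$. Both rules vanish outside $A_j$.

As $r\to\infty$, martingale convergence gives
$$\mathbb P(\hat\xi^j_x\ne\xi_x^j)\to0,\qquad\mathbb E\int_0^{t_*}|\hat m^j_x-m^j_x|^2dt\to0.\tag{5.3}$$
Here we use that the bounded martingale $m_x^j$ is $L^2$-continuous outside a countable set of times.

Generate $\hat X$ from $\hat\xi$ with the same seeds. Then $\hat X_{a,x}=X_{a,x}$ whenever the corresponding forged spins agree. So the joint law of the labels, $Y$, $\hat\xi$ and $\hat X$ on any fixed ball converges in total variation.

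These rules are local and invariant under automorphisms. We can therefore run them on $G_n$, starting from the actual spins and outcomes there. At the $o(n)$ nodes with exceptional neighbourhoods we use a fixed default spin for $\hat\xi$ and $\hat m$. Below, $o(n)$ refers to taking $n\to\infty$ and then $r\to\infty$.

Consider the trajectory $\mathcal T=(Y,\hat\xi^1,\dots,\hat\xi^J,\hat X)$ on $G_n$. All entropies are conditional on the labels. For the coordinates $\hat X_{a,x}$ we use entropy relative to the reference measure $\rho$. Their conditional densities are at most $1/p_*$, so all entropies are finite and obey the chain rule and subadditivity. Put $e_X=-\mathbb E\ln(X(\sigma)/p(\sigma))$ for a $\rho$-observation $X$ of $\sigma\sim p$.

### 5.3. The forward bound

Fix $j$. For $s\in\Omega^{A_j}$ let
$$\mathcal E_s=\exp\sum_{x\in A_j}\Big(\int_0^{t_*}\langle s_x-\hat m^j_x,dw^j_x\rangle-\frac12\int_0^{t_*}|s_x-\hat m^j_x|^2dt\Big).$$
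The integrands are bounded and adapted, so $\mathbb E[\mathcal E_s\mid\mathcal F_{j-1}]=1$. Let $P(s)=\mathbb P(\hat\xi^j=s\mid\mathcal F_{j-1})$. By Jensen's inequality,
$$\mathbb E\ln\big(P(\hat\xi^j)\,\mathcal E_{\hat\xi^j}\big)\le\ln\mathbb E\sum_sP(s)\mathcal E_s=0.$$
The stochastic integral of $\hat m^j$ has mean zero. Hence
$$H(\hat\xi^j\mid\mathcal F_{j-1})\ge\sum_x\mathbb E\Big[\langle\hat\xi^j_x,w^j_x(t_*)\rangle-\frac12\int_0^{t_*}|\hat\xi^j_x-\hat m^j_x|^2dt\Big].$$

Each summand is local, so by (5.3) we may evaluate it in the true process. There $w_x(t_*)=B_x(t_*)+\int_0^{t_*}(\xi_x-m_x)\,dt$, which gives
$$\mathbb E\langle\xi_x,w_x(t_*)\rangle=\int_0^{t_*}\mathbb E|\xi_x-m_x|^2dt.$$
Proposition 2.3 now yields $H(\hat\xi^j\mid\mathcal F_{j-1})\ge\delta n(\alpha g_\theta(\pi)-\varepsilon)-o(n)$.

Expose $\mathcal T$ in the order in which it was generated. The variables preceding $\hat\xi^j$ are $\mathcal F_{j-1}$-measurable, and each $\hat X_{a,x}$ uses a fresh seed. Therefore
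$$H(\mathcal T)\ge H(Y)+n\big(\alpha g_\theta(\pi)-\varepsilon+\Delta e_X\big)-o(n).\tag{5.4}$$

### 5.4. The backward bound

Now expose $\hat X$ first. On the tree, $O_J$ has its true law. So the $\Delta$ observations at one individual have joint entropy $H(p)-h(\rho^{\otimes\Delta})+\Delta e_X$. Entropy is continuous in total variation for bounded densities. Hence the same holds on $G_n$ up to $o(1)$, apart from the exceptional individuals.

Next, for $j=J,\dots,1$, expose $\hat\xi^j$ together with the outcomes of the tests with label $j$. At that point the observations of stages $j,\dots,J$ are known. So (5.2) bounds the contribution of each non-exceptional test, up to $o(1)$. By subadditivity,
$$H(\mathcal T)\le n\big(H(p)-h(\rho^{\otimes\Delta})+\Delta e_X\big)+\alpha n\big(Kh(\pi\otimes\rho)+e_Y+\varepsilon\big)+o(n).\tag{5.5}$$

Finally, $H(\sigma\mid Y)=nH(p)+\alpha ne_Y-H(Y)+o(n)$. Comparing (5.4) with (5.5) gives
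$$\liminf_{n\to\infty}\frac1nH(\sigma\mid Y)\ge\alpha g_\theta(\pi)+h(\rho^{\otimes\Delta})-\Delta h(\pi\otimes\rho)-(1+\alpha)\varepsilon.$$
The right side is $S_\theta(\pi)-(1+\alpha)\varepsilon$, and $\varepsilon$ is arbitrary. ∎

## 6. The random design

Here $W$ may have zeros. In the *system* $(n,m,j)$, the first $Km$ sockets of the random list form $m$ tests. The spins at the next $j$ sockets are revealed, and the other sockets are *free*. The data $\mathcal D$ consist of the list of used sockets, the outcomes and the revealed spins.

Write $H(n,m,j)=H(\sigma\mid\mathcal D)$. Let $q(n,m,j)\in\mathcal P$ be the law of the posterior at a uniformly random free socket.

### 6.1. Decoupling

**Lemma 6.1.** *Fix $t<1$ and $k\ge1$. Consider the joint posterior at $k$ random distinct free sockets. The Wasserstein distance between its law and that of a product of $k$ independent samples from $q(n,m,j)$ tends to zero on average over $0\le j<P$. This holds uniformly in $m\le t\alpha n$ and $n^{3/4}\le P\le2n^{5/6}$.*

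*Proof.* Let $h_j=h(q(n,m,j))$. By exchangeability, $h_j$ is non-increasing. The expected divergence of the joint posterior from the product of its marginals is $\sum_{l<k}(h_j-h_{j+l})$, whose average over $j$ is $O(1/P)$. It remains to show that the empirical law of the posteriors $\mu$ at the free sockets concentrates.

First we claim that
$$\mathrm{Var}(\ln\mathbb P(\mathcal D))=O(n\ln^2n),\tag{6.1}$$
where $\mathbb P(\mathcal D)$ is the probability of the observed data. Generate $\mathcal D$ from independent spins, independent noise variables and the independent transpositions of a Fisher–Yates shuffle. Resampling one input gives data $\mathcal D'$ that differ in $O(1)$ entries, so there are $n^{O(1)}$ possibilities for $\mathcal D'$ given $\mathcal D$. Summing over them shows that the event $\mathbb P(\mathcal D')\le e^{-s}\mathbb P(\mathcal D)$ has probability at most $n^{O(1)}e^{-s}$. Symmetry and the Efron–Stein inequality give (6.1).

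Fix $\psi:\Omega\to(0,1)$. Let $F_j$ be the average of $H_2(\langle\mu,\psi\rangle)$ over the free sockets, where $H_2$ is binary entropy. At each of $b=\lceil n^{2/3}\rceil$ random free sockets observe a coin with bias $\psi(\sigma)$. Let $E_j$ be the entropy of these coins given their positions and the realised value of $\mathcal D$.

Subadditivity gives $E_j\le bF_j$. The chain rule, with earlier coins replaced by spins, gives $\mathbb EE_j\ge b\,\mathbb EF_{j+b}$. So $\mathbb E|F_j-E_j/b|$ has average $O(b/P)=o(1)$ over $j$.

Up to a constant, $E_j$ is the conditional mean given $\mathcal D$ of the difference between the log-probabilities of the data without and with the coins. The proof of (6.1) applies to both. Thus $\mathrm{Var}(E_j/b)=o(1)$, and $F_j$ concentrates on average over $j$.

Finally, the functions $\mu\mapsto H_2(\langle\mu,\psi\rangle)$ span a dense subspace of the continuous functions on the simplex. To see this, take $\psi=a+s\psi'$ with $a$ constant, and differentiate $l$ times at $s=0$. Since $H_2$ is not a polynomial, a suitable $a$ shows that the closed span contains $\langle\mu,\psi'\rangle^l$. It therefore contains all polynomials. ∎

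### 6.2. Proof of Proposition 2.5

Fix $t<1$. Let $m(n)=\lfloor t\alpha n+U\rfloor$ with $U$ uniform on $[0,1]$, and put
$$d(n,j)=\mathbb E\big[H(n+1,m(n+1),j)-H(n,m(n),j)\big].$$
Deleting the last individual and its observations leaves a system on $n$ individuals. So $d(n,j)=O(1)$.

For large $N$, average over $N^{0.9}\le n<N$ and $0\le j<\lceil N^{3/4}\rceil$. Dropping tests increases entropy, and revealing $j$ spins lowers it by $O(j)$. By telescoping, the average of $d(n,j)$ is at least $H(\sigma\mid Y,\mathbf G_N)/N-o(1)$.

By Lemma 6.1, Markov's inequality and compactness, we can choose a sequence of pairs $(n,j)$ with the following properties.

- The limit of $d(n,j)$ is at least $\limsup_NH(\sigma\mid Y,\mathbf G_N)/N$.
- In the base systems $(n,\lfloor t\alpha n\rfloor-\Delta,j)$, the joint posterior at any fixed number of random free sockets converges in law to a product of independent samples from one $q\in\mathcal P$.

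By continuity, any bounded structure attached to free sockets of the base system behaves in the limit as if it were attached to independent individuals with $q$-observations. In particular, adding a test changes the entropy by $g(q)-Kh(q)+o(1)$.

In the system on $n+1$ individuals, let $c$ be the number of tests containing the last individual $x$. Its law tends to $\mathrm{Bin}(\Delta,t)$. With probability $1-o(1)$, no socket of $x$ is revealed and no test contains $x$ twice. Given the positions of the sockets of $x$, the other sockets are in uniformly random order.

Hence the system arises from $(n,m(n+1)-c,j)$ by attaching $x$ and its $c$ tests to random free sockets. By the chain rule, starting with $\sigma_x$, this changes the entropy by
$$h\big(R(q)^{\otimes c}\big)+c\big(g(q)-[q,R(q)]-(K-1)h(q)\big)+o(1).$$
Put $\rho_t=tR(q)+(1-t)\delta_p$. Since $\mathbb E[m(n+1)-m(n)]=t\alpha$ and $\mathbb Ec\to t\Delta$, we obtain
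$$\lim d(n,j)=t\alpha g(q)+h(\rho_t^{\otimes\Delta})-t\Delta[q,R(q)].\tag{6.2}$$

Now compute in two ways the law of the posterior at a random free socket of the larger system. With probability $1-o(1)$ the socket does not belong to $x$. It is then one more free socket of the base system, so the limiting law is $q$. By symmetry we may instead condition on its being a specified socket of $x$. Each other socket of $x$ lies in a test with probability $t$, asymptotically independently. Therefore
$$q=\rho_t^{\otimes(\Delta-1)}.$$

Let $t\to1$ along a sequence on which $q$ converges. The limit is a fixed point of $T$, and (6.2) converges to its Bethe entropy, which is at most $S^*$. ∎

## Appendix A. Proof of Proposition 1.4

Let $\lambda=p(1)$ and $q=1-\lambda$. For small $\varepsilon>0$ choose
$$p_{11}=\frac{1+\varepsilon q^2}2,\qquad p_{01}=\frac{1-\varepsilon(1-q^2)}2.$$
Let $s_a=2Y_a-1$, and let $u_a$ indicate that both members of $a$ are healthy. Then $\mathbb E[s_a\mid\sigma]=-\varepsilon(u_a-q^2)$, so $s_a$ is uniform on $\{\pm1\}$. Two tests sharing one member have correlation $c=\varepsilon^2q^3\lambda$.

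In a locally tree-like design, all but $o(n)$ tests lie on long paths or cycles. Conditioning each outcome on its predecessor and using Pinsker's inequality gives
$$H(Y)/n\le\ln2-c^2/2+o(1).$$

On a cycle with three tests, the outcomes have density $1+z$ with respect to the uniform law, where
$$z=c(s_1s_2+s_1s_3+s_2s_3)+\kappa s_1s_2s_3,\qquad\kappa=-\varepsilon^3q^3\lambda^2(1+2q).$$
Under the uniform law, $\mathbb Ez^2=3c^2+\kappa^2$ and $\mathbb Ez^3=6c^3$. Expanding $(1+z)\ln(1+z)$ gives
$$\tfrac13H(Y_1,Y_2,Y_3)=\ln2-\frac{c^2}2+\frac{\varepsilon^6q^6\lambda^3}3\Big(q^3-\frac{\lambda(1+2q)^2}2\Big)+O(\varepsilon^8).$$
For $\lambda\le1/10$ the bracket is at least $0.729-0.45>0$. The noise entropy $H(Y\mid\sigma)$ is the same for both designs up to $o(n)$. The claim follows for small $\varepsilon$. ∎
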